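# Multiplier Convergence in Trust-Region Methods without Radius Resets, with Application to Decomposition Methods for Nonlinear MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove multiplier convergence for trust-region methods with the ordinary radius update: on every convergent subsequence of iterates, the multipliers of the linearized subproblem approach the set of KKT multipliers at the limit. The setting is convex composite minimization with $C^1$ data over a closed convex subset of $\mathbb R^n$. Any norm may be used, no constraint qualification is needed, and the steps need only give Cauchy decrease for quadratic models with bounded Hessians. Giallombardo and Ralph obtained this conclusion for linear constraints, a polyhedral norm, exact steps, and a radius that is reset after each serious step, and they suggested that the reset is essential. Our proof depends on the dimension, and the theorem fails in Hilbert space. We then give a decomposition method for MPECs with nonlinear constraints that uses a fixed penalty parameter and at most two linear programs per iteration. Its feasible accumulation points that satisfy MPEC-LICQ are strongly stationary, and the multipliers converge there. With an added Newton step, convergence is superlinear given $C^2$ data, second-order sufficiency and a large enough penalty parameter, without strict complementarity.

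**Key words.** trust-region method, multiplier convergence, convex composite optimization, MPEC, B-stationary, superlinear convergence

**AMS subject classifications.** 90C30, 90C33

## 1. Introduction

Let $f$, $g$, $h$ and $p_{ij}$ be continuously differentiable on $\mathbb R^n$, with $m_p\ge1$ and $\ell\ge2$. They define the mathematical program with equilibrium constraints (MPEC)

$$
\begin{array}{ll}
\min & f(x)\\
\text{subject to} & \min_{1\le j\le \ell} p_{ij}(x)=0,\quad i=1,\dots,m_p,\\
& g(x)\le0,\quad h(x)=0 .
\end{array}\tag{1.1}
$$

Each map $I:\{1,\dots,m_p\}\to\{1,\dots,\ell\}$ determines a *piece* of the MPEC, the nonlinear program $NLP_I$:

$$
\begin{array}{ll}
\min & f(x)\\
\text{subject to} & p_{i,I(i)}(x)=0,\quad p_{ij}(x)\ge0\ \ (j\ne I(i)),\quad i=1,\dots,m_p,\\
& g(x)\le 0,\quad h(x)=0 .
\end{array}\tag{1.2}
$$

A decomposition method takes a step on one piece and uses the signs of multiplier estimates to decide which piece to try next. If the step comes from a trust-region (TR) subproblem, the multipliers of that subproblem are available at no cost.

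They can be wrong even close to a solution. When minimizing $x$ over $x\ge0$, a subproblem whose radius is smaller than the current $x$ returns the multiplier $0$, whereas the true multiplier is $1$. The question is whether a TR method can keep producing such configurations.

Giallombardo and Ralph [9, Theorem 2.11] showed that it cannot, for linear constraints, provided the radius is reset to a fixed value after every serious step. From this they derived a decomposition method for linearly constrained MPECs [9, Theorem 4.5]. Its accumulation points are M-stationary under MPEC-LICQ, and B-stationary if upper level strict complementarity (ULSC) also holds. They regarded the reset as fundamental and remarked that the standard TR method appears to lack multiplier convergence. They left nonlinear constraints and superlinear convergence open.

### 1.1. Development of the paper

Section 2 contains the main result, Theorem 2.9: the standard TR method does have multiplier convergence. The theorem includes [9, Theorem 2.11]. It also covers exact penalty functions for nonlinear and conic constraints, arbitrary norms, and inexact steps.

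The key quantity is the optimal decrease of the subproblem divided by the radius, which we call the *slope*. Proposition 2.6 shows that, along a run of successful steps on which the models are accurate, the slope can grow only by a factor determined by the dimension and the algorithmic constants. Example 2.10 shows that finite dimension is needed.

Section 3 treats (1.1) through an $\ell_1$ penalty function with a fixed parameter. All pieces share one radius, which tends to zero. We recover the conclusions of [9, Theorem 4.5] at feasible accumulation points, now for nonlinear constraints. The method differs from that of [9] in that an iteration may solve a second subproblem. Accumulation points are always feasible in the version for affine constraints, and Proposition 3.8 gives a sufficient condition for feasibility in general.

Section 4 removes ULSC by enlarging the radius of the second subproblem when necessary. It then uses the subproblem multipliers in a Newton step to obtain superlinear convergence under second-order sufficiency.

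### 1.2. Brief literature review

Stationarity of accumulation points of TR methods for composite problems is classical; see [1, 2, 3, 6, 21]. As the example above shows, nearness to a stationary point says nothing about the subproblem multipliers. Fletcher and Sainz de la Maza [7] study these multipliers under a traditional radius update, but [9, §2.2] points out that their analysis leaves unclear the case of vanishing radii with an active TR constraint. That is the case settled here. Oberlin and Wright [16] study linear subproblems near a solution for suitably chosen radii. Manns [14] analyzes criticality measures without a reset in metric spaces. We know of no earlier theorem giving multiplier convergence on every convergent subsequence without a reset or regularity assumptions. Our packing argument is in the spirit of those used for self-contracted curves [4].

For nonlinear MPECs, the penalty decomposition method of Scholtes and Stöhr [19] reaches C-stationary points under MPEC-LICQ. B-stationarity there and in [20] requires further assumptions, including eventual inactivity of the trust region.

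B-stationarity without ULSC is known for other methods. Fukushima and Tseng [8] use $\epsilon$-active sets for linear constraints. Kirches, Larson, Leyffer and Manns [13] treat bound constraints with a radius reset. Nurkanović and Leyffer [15] solve nonlinear pieces together with linear programs with complementarity constraints. Hu, Liu, Zeng and Zhang [11] obtain B-stationarity almost surely for quadratic programs with linear complementarity constraints and no constraint qualification, by sampling pieces and starting each search above a fixed radius. Testing nearly active pieces is an idea from [8, 11, 17], and our Newton step follows [5, 6, 12]. What sections 3 and 4 add is that the main radius may vanish and the TR multipliers still converge.

## 2. A trust-region method for composite optimization

Consider

$$
\min_{x\in X}\ F(x)=f(x)+\psi(c(x)),\tag{2.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^q$ are $C^1$, $\psi:\mathbb R^q\to\mathbb R$ is convex, and $X$ is closed and convex. A *multiplier* at $\bar x\in X$ is a pair $(\pi,\zeta)$ with

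$$
\pi\in\partial\psi(c(\bar x)),\qquad \zeta\in N_X(\bar x),\qquad \nabla f(\bar x)+c'(\bar x)^\top\pi+\zeta=0 .
$$

The point $\bar x$ is *stationary* if it has a multiplier.

We write $|\cdot|$ for the Euclidean norm. Iteration $k$ may use any norm with $|d|\le\|d\|_k\le\kappa|d|$, where $\kappa$ is fixed. Every fixed norm has this form after scaling. Put

$$
m(x,d)=f(x)+\nabla f(x)^\top d+\psi\big(c(x)+c'(x)d\big).
$$

The subproblem $SP(x^k,r_k)$ is

$$
\min_d\ m(x^k,d)\quad\text{subject to}\quad x^k+d\in X,\quad \|d\|_k\le r_k .\tag{2.2}
$$

Given a solution $d^k$, define the decrease and the slope by

$$
\chi_k=F(x^k)-m(x^k,d^k),\qquad \sigma_k=\chi_k/r_k .
$$

Since $0$ is interior to the trust region, there are *subproblem multipliers* $\pi^k\in\partial\psi(c(x^k)+c'(x^k)d^k)$ and $\zeta^k\in N_X(x^k+d^k)$ such that, with

$$
w^k=\nabla f(x^k)+c'(x^k)^\top\pi^k+\zeta^k,
$$

the vector $-w^k$ is normal to the trust region at $d^k$. Any such choice is allowed.

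On bounded sets, $\psi$ is Lipschitz and $\nabla f$, $c'$ are uniformly continuous. Hence for every bounded $S\subset\mathbb R^n$ and $\epsilon>0$ there is $\delta>0$ such that

$$
|F(z)-m(x,z-x)|\le\epsilon|z-x|\qquad(x\in S,\ z\in X,\ |z-x|\le\delta).\tag{2.3}
$$

**Algorithm 2.1 (TR-NLP).**

1. Choose $x^0\in X$, $0<\alpha\le\alpha'<1$, $0<\beta\le\beta'<1$, $\theta\in(0,1]$, $b\ge0$ and $0<r_0\le\rho$. Set $k:=0$.
2. Solve $SP(x^k,r_k)$. If $\chi_k=0$, stop: $x^k$ is stationary.
3. Choose a symmetric matrix $B_k$ of spectral norm at most $b$, and a step $s^k$ feasible for (2.2), such that
$$
\mathrm{pred}_k:=F(x^k)-m(x^k,s^k)-\tfrac12(s^k)^\top B_ks^k\ \ge\ \theta\sigma_k\min\{r_k,\sigma_k\}.
$$
Put $\mathrm{ared}_k:=F(x^k)-F(x^k+s^k)$.
4. If $\mathrm{ared}_k\ge\alpha\,\mathrm{pred}_k$ (a *serious* step), set $x^{k+1}:=x^k+s^k$ and choose $r_{k+1}\in[\beta r_k,\rho]$, with $r_{k+1}\ge r_k$ if $\mathrm{ared}_k\ge\alpha'\mathrm{pred}_k$. Otherwise (a *null* step), set $x^{k+1}:=x^k$ and choose $r_{k+1}\in[\beta r_k,\beta'r_k]$. Increase $k$ and return to 2.

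Step 3 is the usual Cauchy condition. A multiple of $d^k$ satisfies it when $\theta\le1/(2\max\{1,b\})$. The trust-search method of [9] is the special case in which $\psi=0$, $X$ and the norm are polyhedral, $B_k=0$, $s^k=d^k$, and $r_{k+1}=\rho$ after each serious step.

For an infinite run of the algorithm we prove two results.

- *Convergence of slopes* (Theorem 2.7). We have $\sigma_k\to0$ on every convergent subsequence of iterates.
- *Convergence of multipliers* (Theorem 2.9). On such a subsequence the subproblem multipliers are bounded and accumulate only at multipliers of the limit.

### 2.1. Convergence of slopes

We first show that the slope controls the error in the optimality conditions.

**Lemma 2.2.** *We have $|w^k|\le\kappa\sigma_k$. Moreover, for all $y\in\mathbb R^q$ and $z\in X$,*

$$
\psi(y)\ge\psi(c(x^k))+(\pi^k)^\top(y-c(x^k))-\chi_k,\qquad(\zeta^k)^\top(z-x^k)\le\chi_k,\tag{2.4}
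$$

$$
m(x^k,z-x^k)\ge F(x^k)-\chi_k+(w^k)^\top(z-x^k).\tag{2.5}
$$

*Proof.* Drop the index $k$ and write $c=c(x)$, $C=c'(x)$. By the definition of $w$,

$$
\chi=\big[\psi(c)-\psi(c+Cd)+\pi^\top Cd\big]+\zeta^\top d+(-w^\top d).
$$

All three terms are nonnegative, so each is at most $\chi$. The third is the maximum of $-w^\top d'$ over the trust region, which is at least $r|w|/\kappa$. This bounds $|w|$. The bounds on the first two terms, combined with the inequalities that define $\pi$ and $\zeta$, give (2.4). Finally,

$$
m(x,z-x)\ge m(x,d)+(w-\zeta)^\top(z-x-d)\ge m(x,d)+w^\top(z-x). \qquad\square
$$

The analysis uses only the following properties of the iterates.

**Condition 2.3.** There are $a,\beta\in(0,1)$ such that:

(i) $F(x^{k+1})\le F(x^k)$ and $r_{k+1}\ge\beta\max\{r_k,|x^{k+1}-x^k|\}$ for all $k$.

(ii) For every bounded $S$ and $\gamma>0$ there is $\delta>0$ such that $x^k\in S$, $\sigma_k\ge\gamma$ and $r_k\le\delta$ imply

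$$
F(x^k)-F(x^{k+1})\ge a\sigma_kr_k\quad\text{and}\quad r_{k+1}\ge r_k .\tag{2.6}
$$

(iii) $r_k\to0$ on every subsequence on which $x^k$ converges and $\sigma_k$ is bounded away from zero.

By (i) and continuity, $F(x^k)\downarrow F(\bar x)$ whenever $\bar x$ is an accumulation point.

**Lemma 2.4.** *An infinite run of Algorithm 2.1 satisfies Condition 2.3 with $a=\alpha'\theta$.*

*Proof.* Part (i) holds because $\mathrm{pred}_k>0$ and $|s^k|\le r_k$.

For (ii), take $\delta\le\gamma$, so that $\mathrm{pred}_k\ge\theta\sigma_kr_k\ge\theta\gamma r_k$. By (2.3) and the bound on $B_k$, a small enough $\delta$ gives $|\mathrm{ared}_k-\mathrm{pred}_k|\le(1-\alpha')\theta\gamma r_k$. Then $\mathrm{ared}_k\ge\alpha'\mathrm{pred}_k$, and (2.6) follows.

For (iii), let $k$ range over a convergent subsequence with $\sigma_k\ge\gamma$. Suppose $x^l=x^k$ and $r_l\le r_k$. Then $(r_l/(\kappa r_k))d^k$ is feasible for $SP(x^l,r_l)$, so convexity gives $\sigma_l\ge\gamma/\kappa$. Take $\delta$ from (ii) for the level $\gamma/\kappa$. Null steps reduce the radius geometrically, so there is a first serious step $l\ge k$, and $r_l\ge\min\{r_k,\beta\delta\}$. This step reduces $F$ by at least

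$$
\alpha\theta(\gamma/\kappa)\min\{r_k,\beta\delta,\gamma/\kappa\}.
$$

The reductions tend to zero, and hence so does $r_k$. $\square$

The next lemma traces a large slope back to a nearby small one.

**Lemma 2.5.** *Assume Condition 2.3. Let $x^N\to\bar x$ and $\sigma_N\ge\gamma$ for $N$ in an infinite set $\mathcal K$, and let $0<\epsilon<\gamma$. For all large $N\in\mathcal K$ there is $j=j(N)<N$ such that $\sigma_j\le\epsilon$, while $\sigma_k>\epsilon$ and (2.6) hold for $j<k\le N$. Furthermore, $j\to\infty$ and*

$$
\max_{j\le k\le N}\big(|x^k-\bar x|+r_k\big)\to0 .
$$

*Proof.* Let $S$ be the unit ball about $\bar x$, and take $\delta$ from (ii) for the level $\epsilon$. Call $k$ *steep* if $x^k\in S$, $\sigma_k>\epsilon$ and $r_k\le\delta$. By (iii), $r_N\to0$, so all large $N\in\mathcal K$ are steep.

Let $j+1,\dots,N$ be the longest run of steep indices ending at $N$. By (2.6), $r_{j+1}\le r_N\to0$, which forces $j\to\infty$. Therefore

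$$
a\epsilon\sum_{k=j+1}^Nr_k\le F(x^{j+1})-F(\bar x)\to0 .
$$

By (i), both $r_k$ and $|x^k-x^N|$ are at most $\beta^{-1}\sum_{l=j+1}^Nr_l$ for $j\le k\le N$. This proves the displayed limit. In particular $x^j\in S$ and $r_j\le\delta$ for large $N$. Since $j$ is not steep, $\sigma_j\le\epsilon$. $\square$

For smooth unconstrained problems with the Euclidean norm, $\sigma_k=|\nabla f(x^k)|$, and the conclusion of Lemma 2.5 contradicts continuity of the gradient. This is the classical argument [3]. In general, the slopes at nearby points with small radii can be very different. The following bound replaces continuity.

**Proposition 2.6.** *There is $\Gamma\ge1$, depending only on $n,a,\beta,\kappa$, with the following property. Let Condition 2.3(i) hold, and let $j<N$ and $\epsilon>0$. Suppose that $\sigma_j\le\epsilon$, that (2.6) holds for $j<k<N$, and that*

$$
|F(y)-m(x,y-x)|\le\epsilon|y-x|\quad\text{for all }x,y\in Z:=\{x^j,\dots,x^N,x^N+d^N\}.\tag{2.7}
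$$

*Then $\sigma_N\le\Gamma\epsilon$.*

*Proof.* We may assume $a\le1/2$. Put

$$
A=\frac2{a\beta},\qquad M=8\kappa A,\qquad Q=\lfloor(1+4\kappa A)^n\rfloor+1,\qquad\Gamma=M^{Q+1}.
$$

Suppose $\sigma_N>\Gamma\epsilon$. We will construct more well-separated points than fit in a ball of radius $A$.

Let $z=x^N+d^N$. By (2.7),

$$
F(x^N)-F(z)\ge(\sigma_N-\epsilon)r_N\ge a\sigma_Nr_N .
$$

For $i=1,\dots,Q$, let $\gamma_i=M^i\epsilon$, and let $k(i)$ be the last index $k\in[j,N)$ with $\sigma_k\le\gamma_i$. Write

$$
y_i=x^{k(i)},\qquad w_i=w^{k(i)},\qquad\Delta_i=F(y_i)-F(z).
$$

Since $k(i)$ is nondecreasing in $i$, we have $\Delta_1\ge\dots\ge\Delta_Q>0$. Lemma 2.2 gives $|w_i|\le\kappa\gamma_i$.

Let $R_i=\sum_{k(i)<k\le N}r_k$. All slopes in this range exceed $\gamma_i$, so $\Delta_i\ge a\gamma_iR_i$. Condition 2.3(i) gives $|y_i-z|\le R_i/\beta+r_N\le2R_i/\beta$. Hence

$$
|y_i-z|\le A\Delta_i/\gamma_i,\qquad\epsilon|y_i-z|\le\Delta_i/8 .\tag{2.8}
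$$

Next, $r_{k(i)}\le r_{k(i)+1}/\beta\le r_N/\beta$ and $\Delta_i\ge a\sigma_Nr_N\ge aM\gamma_ir_N$. Hence $\chi_{k(i)}\le\gamma_ir_N/\beta\le\Delta_i/8$. Now (2.5) and (2.7) give

$$
w_i^\top(y-y_i)\le F(y)-F(y_i)+\Delta_i/8+\epsilon|y-y_i|\qquad(y\in Z).\tag{2.9}
$$

Taking $y=z$ and using (2.8), we obtain

$$
w_i^\top(y_i-z)\ge\tfrac34\Delta_i .\tag{2.10}
$$

Taking $y=y_l$ with $l<i$, we obtain

$$
w_i^\top(y_l-y_i)\le\Delta_l-\Delta_i+\Delta_i/8+(\Delta_l+\Delta_i)/8\le2\Delta_l .
$$

Also $w_i^\top(y_i-z)\le\kappa A\Delta_i\le\kappa A\Delta_l$ by (2.8). Adding the last two bounds gives

$$
w_i^\top(y_l-z)\le2\kappa A\Delta_l\qquad(l<i).\tag{2.11}
$$

Set $u_i=\gamma_i(y_i-z)/\Delta_i$ and $v_i=w_i/\gamma_i$, so that $|u_i|\le A$ and $|v_i|\le\kappa$. By (2.10) and (2.11),

$$
v_i^\top u_i\ge\tfrac34,\qquad v_i^\top u_l\le2\kappa A\gamma_l/\gamma_i\le\tfrac14\quad(l<i).
$$

Thus $|u_i-u_l|\ge1/(2\kappa)$ for $l\ne i$. The open balls of radius $1/(4\kappa)$ about the $u_i$ are disjoint and lie in a ball of radius $A+1/(4\kappa)$. Comparing volumes gives $Q\le(1+4\kappa A)^n$, a contradiction. $\square$

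**Theorem 2.7.** *Under Condition 2.3, and in particular for Algorithm 2.1, $\sigma_k\to0$ on every subsequence on which $x^k$ converges.*

*Proof.* Otherwise $x^N\to\bar x$ and $\sigma_N\ge\gamma>0$ on some subsequence. Apply Lemma 2.5 with $\epsilon<\gamma/\Gamma$. The corresponding sets $Z$ shrink to $\bar x$, so (2.3) gives (2.7) for large $N$. Proposition 2.6 then yields $\sigma_N<\gamma$, a contradiction. $\square$

### 2.2. Convergence of multipliers

The next statement extends [9, Proposition 2.10] and does not depend on how the points and radii are generated. It uses Hoffman's bound [10]: the distance from a point to the solution set of a fixed consistent linear system is at most a constant times the residual at that point.

**Proposition 2.8.** *Let $x^k\in X$ converge to $\bar x$, let the radii $r_k>0$ be bounded, and let $\sigma_k\to0$.*

(i) *The sequence $(\pi^k,\zeta^k)$ is bounded and its accumulation points are multipliers at $\bar x$. In particular, $\bar x$ is stationary.*

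(ii) *Let $X=\{x: g(x)\le0,\ h(x)=0\}$ with $g,h$ affine. Write $\zeta^k=g'^\top\lambda^k+h'^\top\mu^k$ in any way with $\lambda^k\ge0$ and $(\lambda^k)^\top g(x^k+d^k)=0$. Then the distance from $(\pi^k,\lambda^k,\mu^k)$ to the set of KKT multipliers at $\bar x$ tends to zero.*

*Proof.* (i) Subgradients of $\psi$ are bounded on bounded sets, so $\pi^k$ is bounded. Since $w^k\to0$, so is $\zeta^k$. As $\chi_k\to0$, we may pass to the limit in (2.4) and in the definition of $w^k$.

(ii) We have $-(\lambda^k)^\top g(x^k)=(\zeta^k)^\top d^k\le\chi_k$. So the components of $\lambda^k$ for constraints inactive at $\bar x$ tend to zero. By (i), it suffices to consider a subsequence on which $(\pi^k,\zeta^k)$ converges to a multiplier $(\bar\pi,\bar\zeta)$. There $(\lambda^k,\mu^k)$ has vanishing residual in the consistent system

$$
\lambda\ge0,\qquad\lambda^\top g(\bar x)=0,\qquad g'^\top\lambda+h'^\top\mu=\bar\zeta .
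$$

Hoffman's bound completes the proof. $\square$

In (ii), Carathéodory's theorem lets us choose $(\lambda^k,\mu^k)$ supported on linearly independent gradients. Such *basic* multipliers are bounded, because $\zeta^k$ is.

**Theorem 2.9.** *Let Algorithm 2.1 generate a sequence that converges to $\bar x$ on a subsequence $\mathcal K$. For every choice of subproblem multipliers, $\{(\pi^k,\zeta^k)\}_{k\in\mathcal K}$ is bounded and each of its accumulation points is a multiplier for (2.1) at $\bar x$. If $X$ is polyhedral, the conclusion of Proposition 2.8(ii) also holds on $\mathcal K$.*

*Proof.* Combine Theorem 2.7 and Proposition 2.8, noting that $r_k\le\rho$. $\square$

The dimension entered the proof through the volume comparison. The next example shows that this cannot be avoided.

**Example 2.10.** Let $X=\ell^2$, with unit vectors $e_0,e_1,\dots$, and let $c$ be the identity. Put $\omega_j=2^{-\operatorname{dist}(j,\{2,4,8,\dots\})}$ and

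$$
f(x)=|x_0|^{14/13},\qquad\psi(x)=\sup_{j\ge1}\big(\omega_j|x_j|+\omega_{j+1}|x_{j+1}|\big).
$$

Then $\psi$ is convex and Lipschitz, and the only multiplier at the minimizer $0$ is zero. We describe a run of Algorithm 2.1 with $B_k=0$, $\beta=\beta'=1/2$ and $\theta=1/12$.

Segment $j$ joins $4^{-j}e_j$ to $4^{-j-1}e_{j+1}$ and has direction $u_j=e_{j+1}/4-e_j$. On it, $\psi$ equals its linear minorant $\omega_jx_j+\omega_{j+1}x_{j+1}$. Since $\omega_{j+1}\le2\omega_j$, the slope there is at most $3\omega_j$.

Consider the trial steps $s=\frac r2u_j$ and $s'=\frac r2(u_j+e_0)$. Provided $s$ stays on the segment, both predict a decrease in $[\omega_jr/4,\omega_jr/2]$, so both are admissible. The step $s$ is accepted, and we then keep the radius. The step $s'$ is rejected if $r\ge2\omega_j^{13}$.

Start at $4^{-3}e_3$ with $r_0=4^{-3}$. For $j\in\{3,6,12,\dots\}$ we have $\omega_j^{12}=4^{-2j}$. At the start of each such segment, try $s'$ until $r=4^{-2j}$. Then use steps of type $s$ until the start of segment $2j$. Each segment takes an integer number of steps, and $x^k\to0$ in norm.

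The run visits $4^{-i}e_i$ for $i=4j/3$, which is a power of two, with $r\le4^{-i}/16$. Near that trust region, $\psi$ is $x_i$ plus a function of the other coordinates. Hence $\pi_i^k=1$, and $|\pi^k|\ge1$ infinitely often.

## 3. A decomposition framework for MPECs with nonlinear constraints

We return to (1.1). In [9], switching between pieces is controlled by nonstationary repulsion, a guaranteed decrease near each nonstationary point that relies on the reset. Proposition 3.4 below takes its place.

### 3.1. First-order stationarity conditions

Write $c=(g,h,-p)$, $\pi=(\lambda,\mu,\xi)$ and $\mathcal L(x,\pi)=f(x)+\pi^\top c(x)$. Let $\bar x$ be feasible. A piece is *adjacent* to $\bar x$ if $\bar x$ is feasible for it. An index $i$ is *multi-active* if at least two of the $p_{ij}(\bar x)$ vanish. *MPEC-LICQ* means that the gradients $\nabla c_t(\bar x)$ with $c_t(\bar x)=0$ are linearly independent.

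**Definition 3.1** (see [9, 18]). A feasible point $\bar x$ is *one-piece stationary* if it is a KKT point of some adjacent piece, and *B-stationary* if it is a KKT point of all of them. It is *weakly stationary* with multiplier $\bar\pi$ if $\nabla_x\mathcal L(\bar x,\bar\pi)=0$, $\bar\lambda\ge0$ and $\bar\pi_tc_t(\bar x)=0$ for all $t$. Such a point

- is *M-stationary* if $\bar\xi_{ij}<0$ implies $\bar\xi_{ij'}=0$ for all $j'\ne j$;
- is *strongly stationary* if $\bar\xi_{ij}\ge0$ whenever $i$ is multi-active;
- satisfies *ULSC* if $\bar\xi_{ij}\ne0$ whenever $i$ is multi-active and $p_{ij}(\bar x)=0$.

M-stationarity with ULSC implies strong stationarity, which implies B-stationarity. Under MPEC-LICQ the multiplier $\bar\pi$ is unique.

Let $V_I(x)$ be the $\ell_1$ norm of the constraint violation in $NLP_I$, and let $V=\min_IV_I$. We call $I$ *active* at $x$ if $V_I(x)=V(x)$. The function $V_I$ depends on $I$ only through $\sum_i(p_{i,I(i)})_+$, so an active piece is found by choosing a smallest $p_{ij}(x)$ for each $i$. At a feasible point, the active pieces are the adjacent ones.

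Fix $\nu>0$ and put

$$
F_I=f+\nu V_I,\qquad F=\min_IF_I=f+\nu V .
$$

If $c$ is affine we also allow $\nu=\infty$, with $\infty\cdot0=0$. This gives a feasible-point method, as in [9]. Minimizing $F_I$ is an instance of (2.1). For finite $\nu$ we take $X=\mathbb R^n$. For $\nu=\infty$ we take $\psi=0$ and let $X$ be the feasible set of $NLP_I$.

Let $\Pi_I$ be the polyhedron of vectors $\pi$ with $\|\pi\|_\infty\le\nu$ whose components for the inequality constraints of $NLP_I$ are nonnegative. Then

$$
F_I(x)=\sup_{\pi\in\Pi_I}\mathcal L(x,\pi).\tag{3.1}
$$

For $\pi\in\Pi_I$, the difference $F_I(x)-\mathcal L(x,\pi)$ is a sum of nonnegative terms, one for each constraint. A point $\bar x$ is stationary for $F_I$ exactly when the set

$$
\Lambda_I(\bar x)=\{\pi\in\Pi_I:\ \nabla_x\mathcal L(\bar x,\pi)=0,\ \mathcal L(\bar x,\pi)=F_I(\bar x)\}
$$

is nonempty. For an adjacent piece, $\Lambda_I(\bar x)$ consists of the KKT multipliers of $NLP_I$ with $\|\pi\|_\infty\le\nu$.

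### 3.2. A trust-region decomposition method

Fix a norm with $|d|\le\|d\|\le\kappa|d|$, and let $SP(x,I,r)$ denote subproblem (2.2) for $F_I$. It is a linear program if the norm is polyhedral. When $\nu=\infty$, we let $\pi^k$ denote basic multipliers of its linear constraints.

**Algorithm 3.2 (TR-MPEC).**

1. Choose $x^0$ with $F(x^0)<\infty$, $r_0>0$ and $\alpha,\beta\in(0,1)$. Set $k:=0$.
2. Choose a piece $I^k$ active at $x^k$. Solve $SP(x^k,I^k,r_k)$ to obtain $d^k$, $\chi_k$, $\sigma_k$ and $\pi^k=(\lambda^k,\mu^k,\xi^k)$.
3. For each $J$ in the set $\mathcal J_k$ returned by **Select**, solve $SP(x^k,J,\hat r_k(J))$ if it is feasible, where $\hat r_k(J):=r_k$.
4. Let $Y_k$ be a finite set containing $x^k$ and the points $x^k+d$ for the solutions $d$ found in 2 and 3. Let $x^{k+1}$ minimize $F(y)+|y-x^k|^3$ over $Y_k$.
5. If $F(x^k)-F(x^{k+1})\ge\alpha r_k\max\{\sigma_k,r_k\}$, choose $r\in[r_k,r_k/\beta]$. Otherwise put $r:=\beta r_k$. Set $r_{k+1}:=\max\{r,\beta|x^{k+1}-x^k|\}$, increase $k$ and return to 2.

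**Select.** Let $i=1+(k\bmod m_p)$. If $\xi^k_{i,I^k(i)}\ge0$, return $\mathcal J_k=\emptyset$. Otherwise return $\mathcal J_k=\{J\}$, where $J$ agrees with $I^k$ except that $J(i)$ minimizes $p_{ij}(x^k)$ over $j\ne I^k(i)$.

We omit a stopping test, so every run is infinite.

### 3.3. Global convergence analysis

Lemma 2.2 applies to $F_{I^k}$. Taking $y=0$ in (2.4) if $\nu$ is finite, and $z=x^k+d^k$ otherwise, we obtain

$$
\pi^k\in\Pi_{I^k},\qquad|\nabla_x\mathcal L(x^k,\pi^k)|\le\kappa\sigma_k,\qquad0\le F(x^k)-\mathcal L(x^k,\pi^k)\le\chi_k .\tag{3.2}
$$

Throughout this subsection, $\bar x$ is an accumulation point of $\{x^k\}$. By continuity, a piece that is active at a point close enough to $\bar x$ is active at $\bar x$.

**Lemma 3.3.** *We have $F(x^k)\downarrow F(\bar x)$, $|x^{k+1}-x^k|\to0$ and $r_k\to0$. Condition 2.3 holds with $a=\alpha$.*

*Proof.* Since $x^k\in Y_k$, we have $F(x^k)-F(x^{k+1})\ge|x^{k+1}-x^k|^3$. As $F$ is continuous on its closed domain, the first two claims follow. On iterations that pass the test in step 5, $\alpha r_k^2\le F(x^k)-F(x^{k+1})\to0$. Thus $r_{k+1}\le\beta r_k+o(1)$ on all iterations, and so $r_k\to0$.

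Parts (i) and (iii) of Condition 2.3 are now clear. By step 4, the inequality $F\le F_{I^k}$, and (2.3),

$$
F(x^{k+1})\le F_{I^k}(x^k+d^k)+r_k^3\le F(x^k)-\sigma_kr_k+o(r_k),
$$

uniformly on bounded sets. If $\sigma_k\ge\gamma$ and $r_k$ is small enough, the test in step 5 is therefore passed. This gives (ii). $\square$

The proof of Lemma 2.5 used only Condition 2.3 and $F(x^k)\downarrow F(\bar x)$, so that lemma applies here. Proposition 2.8 and the remark after it give the following fact.

> **(P)** If $x^k\to\bar x$, $I^k=I$ and $\sigma_k\to0$ on a subsequence, then $\pi^k$ is bounded on it and accumulates only in $\Lambda_I(\bar x)$.

Call a subsequence *flat* if $x^k\to\bar x$ and $F(x^k)-F(x^{k+1})=o(r_k)$ on it. By Condition 2.3(ii), $\sigma_k\to0$ on every flat subsequence.

**Proposition 3.4.** *For every $T\ge1$, each residue class modulo $T$ contains a flat subsequence.*

*Proof.* Suppose there are $\epsilon>0$ and a ball $U$ about $\bar x$ such that

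$$
F(x^k)-F(x^{k+T})\ge\epsilon r_k\quad\text{for all large }k\text{ with }x^k\in U.\tag{3.3}
$$

Then $\sum_{x^k\in U}r_k<\infty$. By Condition 2.3(i), the steps that end in $U$ have finite total length. Since all steps tend to zero, the iterates can cross any annulus about $\bar x$ inside $U$ only finitely often. Hence $x^k\to\bar x$.

Put $R_k=\sum_{l\ge k}r_l$. For large $k$, Condition 2.3(i) and summation of (3.3) give

$$
|x^k-\bar x|\le R_k/\beta,\qquad\epsilon R_k\le T\big(F(x^k)-F(\bar x)\big).
$$

Since $r_k\to0$, there are infinitely many $k$ with $r_{k+1}<r_k$. On these, $\sigma_k\to0$ by Condition 2.3(ii). For large $k$ the piece $I^k$ is active at $\bar x$, so (2.5) and (2.3), applied to $F_{I^k}$, give on these indices

$$
F(x^k)-F(\bar x)\le\sigma_kr_k+(\kappa\sigma_k+o(1))|x^k-\bar x|=o(R_k).
$$

This contradicts the preceding bound.

Thus (3.3) fails for every $\epsilon$ and $U$, and there is a subsequence with $x^k\to\bar x$ and $F(x^k)-F(x^{k+T})=o(r_k)$. Replace each such $k$ by the member $k'$ of $\{k,\dots,k+T-1\}$ in the required class. The steps tend to zero and $r_{k'}\ge\beta^Tr_k$, so the new subsequence is flat. $\square$

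**Lemma 3.5.** *Suppose that, on a flat subsequence, a fixed piece $J$ belongs to $\mathcal J_k$ and the radii $\hat r_k=\hat r_k(J)\ge r_k$ satisfy*

$$
\hat r_k\to0,\qquad V_J(x^k)-V(x^k)=o(\hat r_k).
$$

*Then $J$ is active at $\bar x$ and $\Lambda_J(\bar x)\ne\emptyset$.*

*Proof.* The piece is active by continuity. There are points $y^k$ with

$$
|y^k-x^k|=o(\hat r_k),\qquad F_J(y^k)\le F(x^k)+o(\hat r_k).
$$

For finite $\nu$, take $y^k=x^k$. For $\nu=\infty$, project $x^k$ onto the feasible set of $NLP_J$ and use Hoffman's bound.

Suppose $\Lambda_J(\bar x)=\emptyset$. By Proposition 2.8, the slopes of $SP(y^k,J,\hat r_k/2)$ eventually exceed some $\gamma>0$. By (2.3), the solutions of these subproblems give points $z^k$ with

$$
F_J(z^k)\le F(x^k)-\gamma\hat r_k/2+o(\hat r_k).
$$

For large $k$, the step $z^k-x^k$ is feasible for $SP(x^k,J,\hat r_k)$. By (2.3) again, the solution $d$ of that subproblem satisfies $F_J(x^k+d)\le F_J(z^k)+o(\hat r_k)$. Step 4 now gives $F(x^k)-F(x^{k+1})\ge\gamma\hat r_k/4$ for large $k$, contradicting flatness. $\square$

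**Theorem 3.6.** *Let $\bar x$ be a feasible accumulation point of Algorithm 3.2.*

(i) *The point $\bar x$ is one-piece stationary.*

(ii) *Under MPEC-LICQ it is M-stationary.*

(iii) *Under MPEC-LICQ and ULSC it is B-stationary.*

*Proof.* (i) Take a flat subsequence on which $I^k$ is constant and apply (P).

(ii) Let $\bar\pi$ be the unique multiplier. Suppose $\bar\xi_{ij}<0$ and $\bar\xi_{ij'}\ne0$ with $j'\ne j$. By Proposition 3.4, there is a flat subsequence on which **Select** examines $i$ and $I^k=I$ is constant. By (P), $\pi^k\to\bar\pi\in\Pi_I$ on it. This forces $I(i)=j$ and $\bar\xi_{ij'}>0$.

After passing to a further subsequence, **Select** returns a fixed $J$ with $J(i)\ne j$, and

$$
V_J(x^k)-V(x^k)\le(p_{ij'}(x^k))_+ .\tag{3.4}
$$

The term for $(i,j')$ in $F(x^k)-\mathcal L(x^k,\pi^k)$ is at least $\xi^k_{ij'}(p_{ij'}(x^k))_+$. By (3.2), the right side of (3.4) is therefore $O(\chi_k)=o(r_k)$. Lemma 3.5 and uniqueness of the multiplier give $\bar\pi\in\Pi_J$. This is impossible, since $\bar\xi_{ij}<0$ and $J(i)\ne j$.

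(iii) This follows from (ii). $\square$

We turn to the multipliers. They can approach $\Lambda_{I^k}(\bar x)$ only if that set is nonempty. Under either hypothesis of the next theorem, this is also sufficient, however often the piece changes.

**Theorem 3.7.** *Let $\bar x$ be feasible, and suppose that $c$ is affine or that MPEC-LICQ holds at $\bar x$. On every subsequence with $x^k\to\bar x$ and $\Lambda_{I^k}(\bar x)\ne\emptyset$, we have $\sigma_k\to0$ and $\operatorname{dist}(\pi^k,\Lambda_{I^k}(\bar x))\to0$.*

*Proof.* The function $\bar{\mathcal L}=\mathcal L(\cdot,\pi)$ is the same for all adjacent $I$ and all $\pi\in\Lambda_I(\bar x)$. Under MPEC-LICQ this holds by uniqueness. For affine $c$, the function equals $f(x)-\nabla f(\bar x)^\top(x-\bar x)$. Put $E=F-\bar{\mathcal L}$.

We claim that there is $\epsilon_0>0$ such that

$$
E(x^k)\le2\chi_k\quad\text{for all large }k\text{ with }|x^k-\bar x|\le\epsilon_0\text{ and }\sigma_k\le\epsilon_0 .\tag{3.5}
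$$

If not, the inequality fails on a subsequence with $x^k\to\bar x$, $\sigma_k\to0$, $I^k=I$ and, by (P), $\pi^k\to\pi\in\Lambda_I(\bar x)$. Because $\Pi_I$ is a polyhedron, $2\pi^k-\pi\in\Pi_I$ for large $k$. Then (3.1) and (3.2) give

$$
F(x^k)\ge2\mathcal L(x^k,\pi^k)-\bar{\mathcal L}(x^k)\ge2F(x^k)-2\chi_k-\bar{\mathcal L}(x^k).
$$

This is the inequality assumed to fail, so the claim holds.

Now suppose $\sigma_N\ge\gamma>0$ for infinitely many $N$ in the given subsequence. Apply Lemma 2.5 with $\epsilon<\min\{\epsilon_0,\beta\gamma/2\}$. Let $\eta_N$ be the maximum of $|\nabla\bar{\mathcal L}|$ on the convex hull of $x^j,\dots,x^N$, so that $\eta_N\to0$. Use (3.5) at $j$, together with (2.6), Condition 2.3(i) and $r_j\le r_N/\beta$. For large $N$ we obtain

$$
E(x^N)\le2\epsilon r_j-\alpha\epsilon\sum_{j<k<N}r_k+\frac{\eta_N}\beta\sum_{j<k\le N}r_k\le\frac{2\epsilon+\eta_N}\beta\,r_N .
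$$

Since $\Lambda_{I^N}(\bar x)\ne\emptyset$, the objective of $SP(x^N,I^N,r_N)$ is at least $\bar{\mathcal L}(x^N)+\nabla\bar{\mathcal L}(x^N)^\top d$ at every feasible $d$. Hence $\chi_N\le E(x^N)+\eta_Nr_N$. It follows that $\limsup\sigma_N\le2\epsilon/\beta<\gamma$, a contradiction. The statement about $\pi^k$ follows from (P). $\square$

For $\nu=\infty$ all accumulation points are feasible. For finite $\nu$, a standard penalty argument gives the following.

**Proposition 3.8.** *Let $x^0$ be feasible and let $f$ be bounded below. Suppose that $\Omega=\{x:f(x)\le f(x^0),\ V(x)\le1\}$ is bounded and that MPEC-LICQ holds at its feasible points. For all large finite $\nu$, the iterates stay in $\Omega$, every accumulation point is feasible, and its multiplier satisfies $\|\bar\pi\|_\infty<\nu$.*

*Proof.* Monotonicity gives $f(x^k)\le f(x^0)$ and $V(x^k)\le(f(x^0)-\inf f)/\nu$. This proves the first claim.

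By Proposition 3.4 and (P), every accumulation point $\bar x$ has an active piece $I$ and some $\pi\in\Lambda_I(\bar x)$. If $\bar x$ is infeasible, then $\|\pi\|_\infty=\nu$. So if the remaining claims fail for a sequence $\nu\to\infty$, we obtain a fixed $I$, points $x_\nu\in\Omega$ with $V_I(x_\nu)\to0$, and $\pi_\nu\in\Lambda_I(x_\nu)$ with $\|\pi_\nu\|_\infty=\nu$.

Let $(x^*,\pi^*)$ be an accumulation point of $(x_\nu,\pi_\nu/\nu)$. Then $x^*$ is feasible for $NLP_I$, $\pi^*\ne0$, and $c'(x^*)^\top\pi^*=0$. A constraint with $c_t(x^*)\ne0$ holds strictly at the nearby $x_\nu$, so $\pi^*_t=0$. This contradicts MPEC-LICQ. $\square$

## 4. Improving convergence of the decomposition method

ULSC cannot be dropped from Theorem 3.6(iii). Adapting [13, §3], minimize $x_1^2-x_2$ subject to $\min\{x_1,x_2\}=0$. Use the $\ell_1$ norm, the smallest permitted $Y_k$, and

$$
\nu=\infty,\quad\alpha=0.9,\quad\beta=1/2,\quad x^0=(1/2,0),\quad r_0=1/4 .
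$$

Each iteration halves both $x_1$ and the radius, so the trust region never meets the other piece. The limit $0$ is not B-stationary.

### 4.1. A modified decomposition method

**Algorithm 4.1 (TR$^+$-MPEC).** Run Algorithm 3.2 with the radius in step 3 replaced by

$$
\hat r_k(J):=\max\Big\{r_k,\ \sqrt{V_J(x^k)-V(x^k)}\Big\}.
$$

The update of $r_k$ is unchanged, and all proofs in §3.3 remain valid.

**Theorem 4.2.** *Let $\bar x$ be a feasible accumulation point of Algorithm 4.1 at which MPEC-LICQ holds. Then $\bar x$ is strongly stationary, and hence B-stationary. On every subsequence with $x^k\to\bar x$, we have $\sigma_k\to0$, and $\pi^k$ converges to the multiplier $\bar\pi$ at $\bar x$.*

*Proof.* By the proof of Theorem 3.6(i), $\bar\pi$ exists and $\|\bar\pi\|_\infty\le\nu$. Suppose $\bar\xi_{ij}<0$ and $p_{ij'}(\bar x)=0$ with $j'\ne j$. As in the proof of Theorem 3.6(ii), there is a flat subsequence on which **Select** returns a fixed $J$ with $J(i)\ne j$ and (3.4) holds.

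The right side of (3.4) tends to zero. Hence $\hat r_k(J)\to0$, while $V_J(x^k)-V(x^k)\le\hat r_k(J)^2$. Lemma 3.5 gives $\bar\pi\in\Pi_J$, a contradiction.

Thus $\bar x$ is strongly stationary, and $\Lambda_I(\bar x)=\{\bar\pi\}$ for every adjacent $I$. Theorem 3.7 gives the remaining claims. $\square$

**Remark 4.3.** MPEC-LICQ can be exchanged for enumeration, much as in [11, 17]. Add to $\mathcal J_k$ the $k$th entry of a cyclic list of all $\ell^{m_p}$ pieces. Proposition 3.4 with $T=\ell^{m_p}$ and Lemma 3.5 then give $\Lambda_J(\bar x)\ne\emptyset$ for every active $J$. So all feasible accumulation points are B-stationary. If $c$ is affine, Theorem 3.7 also gives multiplier convergence on every subsequence converging to such a point, with no constraint qualification.

### 4.2. Superlinear convergence

Let $f$ and $c$ be $C^2$. We add one candidate to $Y_k$, using active-set identification [5, 12] and a second-order correction [6]. The Hessian is evaluated at the TR multipliers. Put

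$$
\mathcal A_k=\{t:|c_t(x^k)|\le\sqrt{\sigma_k+r_k}\},\qquad C_k=c'_{\mathcal A_k}(x^k),\qquad H_k=\nabla^2_{xx}\mathcal L(x^k,\pi^k).
$$

Consider the linear system in $(s,u)$

$$
H_ks+C_k^\top u=-\nabla f(x^k),\qquad C_ks=-c_{\mathcal A_k}(x^k).\tag{4.1}
$$

Whenever it is nonsingular, we include in $Y_k$ the point

$$
y^k=x^k+s-C_k^\top(C_kC_k^\top)^{-1}c_{\mathcal A_k}(x^k+s).\tag{4.2}
$$

A direction $d$ is *critical* at $\bar x$ if $\nabla f(\bar x)^\top d=0$ and $d$ satisfies the linearized active constraints of some adjacent piece.

**Theorem 4.4.** *Let $f$ and $c$ be $C^2$, and run Algorithm 4.1 with the candidates (4.2). Let $\bar x$ be a feasible accumulation point at which MPEC-LICQ holds and $\|\bar\pi\|_\infty<\nu$. Suppose that $\bar H=\nabla^2_{xx}\mathcal L(\bar x,\bar\pi)$ satisfies $d^\top\bar Hd>0$ for all nonzero critical $d$. Then $(x^k,\pi^k)\to(\bar x,\bar\pi)$ and*

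$$
|x^{k+1}-\bar x|=o(|x^k-\bar x|).
$$

*Proof.* Let $E=F-\mathcal L(\cdot,\bar\pi)$. By Theorem 4.2 and (3.1), $E\ge0$ near $\bar x$. Moreover,

$$
F(z)-F(\bar x)=E(z)+\tfrac12(z-\bar x)^\top\bar H(z-\bar x)+o(|z-\bar x|^2).\tag{4.3}
$$

We use the following observation twice.

> **(C)** If $z\to\bar x$ along a sequence with $E(z)=o(|z-\bar x|)$ and $(z-\bar x)/|z-\bar x|\to d$, then $d^\top\bar Hd>0$.

To see this, pass to a subsequence with a fixed active piece $I$. For finite $\nu$ we have $(\nu-\|\bar\pi\|_\infty)V_I(z)\le E(z)$, and for $\nu=\infty$ we have $V_I(z)=0$. So $V_I(z)=o(|z-\bar x|)$. By (4.3), also $f(z)-f(\bar x)=o(|z-\bar x|)$. Hence $d$ is critical.

*Convergence.* There is $\tau>0$ such that

$$
F(z)\ge F(\bar x)+\tau|z-\bar x|^2\tag{4.4}
$$

on a ball $U$ about $\bar x$. Otherwise (4.3) would give a sequence with $E(z)=O(|z-\bar x|^2)$ and a limiting direction with $d^\top\bar Hd\le0$, contradicting (C).

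Since $F(x^k)\to F(\bar x)$, the iterates that lie in $U$ tend to $\bar x$. Since the steps tend to zero, the iterates eventually stay in $U$. Thus $e_k:=|x^k-\bar x|\to0$. By Theorem 4.2, $\sigma_k\to0$ and $\pi^k\to\bar\pi$.

*Identification.* We claim that $e_k=O(\sigma_k+r_k)$. If not, there is a subsequence with $\sigma_k+r_k=o(e_k)$ and $(x^k-\bar x)/e_k\to d$. On it $\chi_k=o(e_k^2)$, so (3.5) and (C) give $d^\top\bar Hd>0$. On the other hand, (3.1) and (3.2) give

$$
\mathcal L(\bar x,\pi^k)\le F(\bar x)\le F(x^k)\le\mathcal L(x^k,\pi^k)+\chi_k .
$$

Expand $\mathcal L(\cdot,\pi^k)$ to second order about $x^k$, where its gradient is $O(\sigma_k)=o(e_k)$. This yields $d^\top\bar Hd\le0$, a contradiction.

Since $\sigma_k+r_k\to0$, the claim shows that $\mathcal A_k=\mathcal A:=\{t:c_t(\bar x)=0\}$ for large $k$.

*Rate.* The matrix $c'_{\mathcal A}(\bar x)$ has full row rank, and its null space consists of critical directions. So the matrix of (4.1) converges to a nonsingular limit. With $z=x^k+s-\bar x$, Taylor expansion and $H_k\to\bar H$ give

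$$
H_kz+C_k^\top(u-\bar\pi_{\mathcal A})=H_k(x^k-\bar x)-\nabla_x\mathcal L(x^k,\bar\pi)=o(e_k),\qquad C_kz=O(e_k^2).
$$

Hence $z=o(e_k)$ and $s=O(e_k)$. The correction in (4.2) is $O(e_k^2)$, so $|y^k-\bar x|=o(e_k)$ and $c_{\mathcal A}(y^k)=O(e_k^3)$.

The constraints outside $\mathcal A$ hold strictly at $y^k$. Thus $E(y^k)=O(e_k^3)$ for finite $\nu$. For $\nu=\infty$ the map $c$ is affine, so $c_{\mathcal A}(y^k)=0$ and $E(y^k)=0$. By (4.4), step 4 and (4.3),

$$
\tau e_{k+1}^2\le F(x^{k+1})-F(\bar x)\le F(y^k)-F(\bar x)+|y^k-x^k|^3=o(e_k^2).\qquad\square
$$

## 5. Conclusion

In finite dimensions, multiplier convergence is a property of the standard TR method for convex composite problems. It requires no radius reset, polyhedrality or constraint qualification. For MPECs, the nonstationary repulsion used in [9] can be replaced by Proposition 3.4, which allows the radius to vanish. At feasible accumulation points that satisfy MPEC-LICQ, this extends [9, Theorem 4.5] to nonlinear constraints and removes ULSC. Under the hypotheses of Theorem 4.4 it also gives superlinear convergence.

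We have not treated adaptive penalty parameters or computational performance. The constant $\Gamma$ in Proposition 2.6 is doubly exponential in $n$, and we do not know its best order.

## References

[1] J. V. Burke and A. Engle, *Line search and trust-region methods for convex-composite optimization*, arXiv:1806.05218, 2018.

[2] R. H. Byrd, N. I. M. Gould, J. Nocedal, and R. A. Waltz, *On the convergence of successive linear-quadratic programming algorithms*, SIAM J. Optim., 16 (2005), pp. 471–489.

[3] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, MPS-SIAM, 2000.

[4] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal., 25 (2015), pp. 1211–1239.

[5] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

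[6] R. Fletcher, *Practical Methods of Optimization*, Wiley, 1987.

[7] R. Fletcher and E. Sainz de la Maza, *Nonlinear programming and nonsmooth optimization by successive linear programming*, Math. Program., 43 (1989), pp. 235–256.

[8] M. Fukushima and P. Tseng, *An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints*, SIAM J. Optim., 12 (2002), pp. 724–739.

[9] G. Giallombardo and D. Ralph, *Multiplier convergence in trust-region methods with application to convergence of decomposition methods for MPECs*, Math. Program., 112 (2008), pp. 335–369.

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[11] Z. Hu, X. Liu, S. Zeng, and J. Zhang, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888, 2026.

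[12] A. F. Izmailov and M. V. Solodov, *An active-set Newton method for mathematical programs with complementarity constraints*, SIAM J. Optim., 19 (2008), pp. 1003–1027.

[13] C. Kirches, J. Larson, S. Leyffer, and P. Manns, *Sequential linearization method for bound-constrained mathematical programs with complementarity constraints*, SIAM J. Optim., 32 (2022), pp. 75–99.

[14] P. Manns, *Convergence of trust-region algorithms in metric spaces*, arXiv:2412.11991, 2024.

[15] A. Nurkanović and S. Leyffer, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[16] C. Oberlin and S. J. Wright, *Active set identification in nonlinear programming*, SIAM J. Optim., 17 (2006), pp. 577–605.

[17] J.-S. Pang, M. Razaviyayn, and A. Alvarado, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., 42 (2017), pp. 95–118.

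[18] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[19] S. Scholtes and M. Stöhr, *Exact penalization of mathematical programs with equilibrium constraints*, SIAM J. Control Optim., 37 (1999), pp. 617–652.

[20] M. Stöhr, *Nonsmooth Trust Region Methods and Their Applications to Mathematical Programs with Equilibrium Constraints*, Shaker-Verlag, Aachen, 1999.

[21] Y. Yuan, *Conditions for convergence of trust region algorithms for nonsmooth optimization*, Math. Program., 31 (1985), pp. 220–228.
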